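# System Identification under Time-Varying Noise and Large Attacks: Error Floors and Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical system may be driven at once by persistent noise and by sparse, state-dependent attacks. Convex one-stage estimators are known to fail in this composite regime, and existing remedies rely on the attacks being large. In this paper, we determine the best error attainable from a trajectory of length $T$ when every attack has magnitude at least $\Delta$ and the noise law may change over time. For sub-Gaussian noise of unit level, no estimator is consistent, however large $\Delta$ is. The error floor is $\exp(-\Delta^2/4+\mathcal O(\Delta))$ for zero-mean noise and $\exp(-\Delta^2+\mathcal O(\Delta))$ for symmetric noise, which yields sharp attack sizes for the $T^{-1/2}$ rate. For Gaussian noise whose variance varies in an interval of length $\kappa$, the floor disappears. The minimax error is then $(\log T)^{-\alpha+o(1)}$ with $\alpha=1/(2-2\exp(-2\kappa/\Delta^2))$, and the exponent increases by $1/2$ for linear systems. The matching attack solves a control problem for the heat equation in which the noise variance plays the role of time.

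## I. Introduction

The data available for system identification often carry two kinds of disturbance. *Noise* is present at every step and is independent of the past. *Attacks* are occasional, but an adversary designs them after observing the state. We consider the system

$$x_{t+1}=\bar A\phi(x_t)+e_t+k_t,\qquad t=0,\dots,T-1, \tag{1}$$

where $e_t$ is the noise, $k_t$ is the attack, and $\phi:\mathbb R^n\to\mathbb R^m$ is known. The goal is to estimate the rows $\bar a_1^\top,\dots,\bar a_n^\top$ of $\bar A$ from one trajectory.

Kim and Lavaei [1] call accurate estimation in this setting *composite robustness*. They prove that no estimator minimizing a convex, coercive, even loss of the residuals is consistent. They then propose to filter out suspected attacks and apply least-squares to the remaining data. Their error bound contains non-decaying terms caused by misclassified samples, and it is most favorable when the attacks are large relative to the noise.

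The noise in [1] is independent over time but need not be identically distributed. These two features lead to our question: *if every attack has magnitude at least $\Delta$ and the noise law may vary with time, what is the smallest error that any estimator can attain?*

**Contribution.** We answer the question with matching upper and lower bounds for three noise classes.

1. For sub-Gaussian noise, the inconsistency proved in [1] for convex estimators holds for *every* estimator and every $\Delta$. It already occurs for a stable scalar linear system with bounded attacks and bounded, symmetric, absolutely continuous noise.

2. We find the exact exponent of this error floor. The rate $T^{-1/2+o(1)}$ becomes attainable at $\Delta=\sqrt{2\log T}$ for zero-mean noise of unit level, and at half that size for symmetric noise.

3. For Gaussian noise with variances in $[\underline v,\bar v]$, consistency is possible. For each fixed $\Delta>0$, the minimax error is $(\log T)^{-\alpha+o(1)}$, where
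$$\alpha=\frac{1}{2\left(1-\exp\left(-2(\bar v-\underline v)/\Delta^2\right)\right)}. \tag{2}$$
For linear systems it is $(\log T)^{-\alpha-1/2+o(1)}$.

**Notes on Related Work.** Least-squares attains the $T^{-1/2}$ rate without attacks [2], and the Huber estimator covers pure noise or pure attacks [3]. The works [4], [5] treat corrupted trajectories and corrupted observations.

The closest statistical model is mean-shift contamination, in which all samples share one noise law and the shifts have arbitrary size. Kotekal and Gao [6] obtain the rate $(\log T)^{-1/2}$ for a Gaussian mean, and [7] treats general known noise laws. Our sinusoidal tests follow their use of characteristic functions. It is observed in [8] that consistency can fail when outliers have smaller noise variance than inliers. In our symmetric and Gaussian lower bounds, the attack times are instead independent of the noise laws.

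The gain from rare large regressors is due to [9]. Sufficient outlier sizes for a redescending estimator appear in [10], and separated Gaussian location mixtures with a fixed variance are studied in [11]. To our knowledge, neither the floors above nor the exponent (2) is known, even for static regression.

We use three classical ideas: estimation through pairwise tests [12], nuisance parameters that change with each sample [13], and the power-series method for steering the heat equation [14], [15].

**Outline.** Section II states the assumptions. Section III gives one reduction for the upper bounds and one for the lower bounds. Sections IV and V treat sub-Gaussian and Gaussian noise, and Section VI concludes. The remaining proofs are in the Appendix.

**Notation.** We write $\Lambda=\log T$ and $\ell=\log\log T$. The point mass at $y$ is $\delta_y$, the law $\mathcal N(0,v)$ is $G_v$, and $*$ denotes convolution. For a signed measure $\mu$, $\|\mu\|$ is the total mass of $|\mu|$. Densities are identified with their measures. We set $\mathcal K_\Delta=\{0\}\cup\{k\in\mathbb R:|k|\ge\Delta\}$. The *error* of an estimate is $\max_i\|\hat a_i-\bar a_i\|_2$. Constants $c,C>0$ may change between lines and never depend on $T$.

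## II. Problem Formulation and Core Assumptions

Let $(\mathcal F_t)$ be a filtration such that $x_t$ and $e_{t-1}$ are $\mathcal F_t$-measurable. Fix $p\in(0,1/2)$ and $\Delta\ge0$.

**Assumption 1 (Sparse Large Attack).** The noise $e_t$ is independent of $(\mathcal F_t,k_t)$. For all $t$ and $i$, we have $k_t^{(i)}\in\mathcal K_\Delta$ and $\mathbb P(k_t^{(i)}\ne0\mid\mathcal F_t)\le p$.

The adversary may therefore use the past, the sequence of noise laws, and its own randomness. It never sees the current noise. The case $\Delta=0$ places no restriction on the attack size.

**Assumption 2 (Growth and Excitation).** We have $\|\bar a_i\|_2\le T$ for all $i$, and $\max_{t<T}\|\phi(x_t)\|_2\le T$ with probability at least $1-1/T$. There are $\lambda,q>0$ such that, for all unit vectors $u$ and all $t\ge1$,
$$\mathbb P\left(|u^\top\phi(x_t)|\ge\lambda\mid\mathcal F_{t-1}\right)\ge q.$$

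*Remark 1:* For large $T$, Assumption 2 follows from the stability, sub-Gaussianity and expected excitation conditions in [1, Assumptions 1, 2, 3a]; see Lemma 1 and the proof of Lemma 7 there. All our lower-bound instances satisfy those three conditions as well.

In each scenario below, the noise laws form an unknown deterministic sequence.

**Scenario Z (Zero-mean Noise).** For all $t$ and $i$, $\mathbb E[e_t^{(i)}]=0$ and $\mathbb E[\exp((e_t^{(i)})^2)]\le\mathrm e$.

**Scenario S (Symmetric Noise).** Scenario Z holds, and each $e_t^{(i)}$ is symmetric.

**Scenario G (Gaussian Noise).** $e_t\sim\mathcal N(0,\Sigma_t)$ with $\underline vI\preceq\Sigma_t\preceq\bar vI$, where $0<\underline v<\bar v$. We write $\kappa=\bar v-\underline v$.

Scenarios Z and S normalize the noise level $\sigma_e$ of [1] to one. The estimator knows $p$, $\Delta$ and the scenario. A scalar variable $w=e+k$ is *admissible* if $e$ and $k$ are independent, $e$ has a law allowed for one noise coordinate, $k\in\mathcal K_\Delta$, and $\mathbb P(k\ne0)\le p$. If $w$ is admissible, so is $-w$.

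## III. Two Reductions: Pairwise Tests and Forged Shifts

### A. Algorithm Description

Two candidate rows give two predictions of the next state. Our estimator compares them with a scalar test that depends on the distance between the predictions.

**Definition 1.** Odd functions $\psi_d:\mathbb R\to[-1,1]$, indexed measurably by $d\ge\epsilon$, form an *$(\epsilon,\gamma)$-test family* if
$$\mathbb E[\psi_d(d+\zeta+w)]\ge\gamma$$
for all $d\ge\epsilon$, all $|\zeta|\le1/T$, and all admissible $w$.

**Algorithm 1** (run separately for each row $i$).

1. Take a $T^{-2}$-net $\mathcal G$ of the ball of radius $T$ in $\mathbb R^m$, with $|\mathcal G|\le(3T^3)^m$.
2. For $a,a'\in\mathcal G$, put $d_t=\frac12(a-a')^\top\phi(x_t)$ and
$$W(a,a')=\sum_{1\le t<T:\ |d_t|\ge\epsilon}\operatorname{sgn}(d_t)\,\psi_{|d_t|}\!\left(x_{t+1}^{(i)}-\tfrac12(a+a')^\top\phi(x_t)\right).$$
3. Output $\hat a_i\in\mathcal G$ minimizing $\operatorname{rad}(a)=\max\{\|a-a'\|_2:a'\in\mathcal G,\ W(a,a')\le0\}$.

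**Lemma 1.** *Suppose that Assumptions 1 and 2 hold and that $q^2\gamma^2T\ge Cm\log(nT)$ for a sufficiently large absolute constant $C$. With an $(\epsilon,\gamma)$-test family, Algorithm 1 has error at most $2\epsilon/\lambda+T^{-2}$ with probability at least $1-2/T$.*

The proof is given in Appendix A.

### B. Forged Shifts

For the lower bounds, we draw the noise laws at random before the system starts. Let $\pi$ be a prior on scalar noise laws $\nu_\theta$, and let $\bar\nu=\int\nu_\theta\,d\pi(\theta)$. The adversary knows $\theta$ and tries to imitate a shift of $\bar\nu$.

**Definition 2.** A *forgery* of a signed measure $f$ with gap $\Delta_1$ is a measurable family of signed measures $\mu_\theta$ on $\mathcal K_{\Delta_1}$ such that
$$\mu_\theta(\mathbb R)=0\ \text{ for all }\theta,\qquad \int\nu_\theta*\mu_\theta\,d\pi(\theta)=f.$$
Its *cost* is $\sup_\theta\|\mu_\theta\|$.

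Forgeries can be added and subtracted, and their costs are subadditive.

**Lemma 2.** *Let $n=m=1$, $x_0=0$, $a>0$ and $0<d_*\le\Delta_1-\Delta$. Suppose that for each $|d|\le d_*$, some $f_d$ with $\|\delta_d*\bar\nu-\bar\nu-f_d\|\le\varepsilon_0$ has a forgery with gap $\Delta_1$ and cost at most $p/2$, depending measurably on $d$. Draw $\theta_0,\theta_1,\dots$ independently from $\pi$, and let $e_t\sim\nu_{\theta_t}$.*

*Then there are attack policies for $\bar A=0$ and $\bar A=a$ that satisfy Assumption 1 for every fixed sequence $(\theta_t)$, and whose averaged trajectory laws satisfy*
$$\sup_E|P_0(E)-P_1(E)|\le T\varepsilon_0+P_0\left(\max_{t<T}|a\phi(x_t)|>d_*\right). \tag{3}$$

*Proof.* At state $x$, put $d=a\phi(x)$. If $|d|>d_*$, do not attack. Otherwise, let $\mu$ be the forgery measure for the current $(d,\theta)$ and let $\mu^\circ$ be its restriction to $\mathbb R\setminus\{0\}$. Set $\varrho=|\mu^\circ|+(p/2-\|\mu^\circ\|)\delta_{\Delta_1}$. Under $\bar A=0$ and $\bar A=a$, respectively, draw the attack from
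$$Q^0=(1-\tfrac p2)(\delta_0+\mu)+\varrho,\qquad Q^1=(1-\tfrac p2)\delta_0+\delta_{-d}*\varrho. \tag{4}$$
Both are probability measures on $\mathcal K_\Delta$ with mass at least $(1-p/2)^2\ge1-p$ at zero.

Since $\theta_t$ is independent of $x_0,\dots,x_t$, both averaged trajectories are Markov chains. Their transition laws at $x$ differ by
$$\int\nu_\theta*(\delta_d*Q^1-Q^0)\,d\pi(\theta)=(1-\tfrac p2)(\delta_d*\bar\nu-\bar\nu-f_d).$$
Couple the chains step by step until $|a\phi(x_t)|>d_*$. This gives (3). ∎

Let $D$ denote the right side of (3). Averaged over the two hypotheses and over $(\theta_t)$, any estimator has error at least $a/2$ with probability at least $(1-D)/2$. The same therefore holds for one hypothesis and one *deterministic* sequence of noise laws.

## IV. Sub-Gaussian Noise: Failure of Every Estimator

Throughout this section, let $b=1/4$ in Scenario Z and $b=1$ in Scenario S. The first theorem gives an error floor that does not depend on $T$.

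**Theorem 1.** *Consider Scenario Z or S with $n=m=1$ and $\phi(x)=x$. There are absolute constants $c,C>0$ such that the following holds for every $\Delta\ge0$, with*
$$\epsilon_*=c\,p\exp(-b\Delta^2-C\Delta).$$
*For every $T$ and every estimator $\hat A_T$, some instance satisfying Assumption 1 has*
$$\mathbb P(|\hat A_T-\bar A|\ge\epsilon_*)\ge1/2.$$
*For every sequence of estimators, a single instance satisfies $\limsup_{T\to\infty}\mathbb P(|\hat A_T-\bar A|\ge\epsilon_*)\ge1/2$.*

*These instances have $x_0=0$, $|\bar A|\le1/2$, disturbances bounded by $8(\Delta+4)$, and noise densities bounded by $2$.*

The proof is detailed in Appendix B. The density bound gives the excitation condition with $\lambda=1/8$ and $q=1/2$.

The main tool is the next lemma, which writes any smooth function as a combination of shifted uniform laws. Let $U_s$ be uniform on $[-s/2,s/2]$. Fix smooth probability densities $g_0$ and $\chi$, compactly supported in $(1/2,1)$, with $g_0>0$ on the support of $\chi$.

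**Lemma 3.** *For $f\in C_c^\infty(\mathbb R)$, define*
$$f_s(k)=-\frac{s}{g_0(s)}\left[\chi'(s)f(k+s/2)+\chi(s)f'(k+s/2)\right],$$
*with $f_s=0$ for $s$ outside the support of $\chi$. Then $\int g_0(s)\,U_s*f_s\,ds=f$. If $f$ has zero integral, so does $f_s$. If $f$ also has zero first moment, so does $f_s$.*

*Proof.* Direct integration gives
$$g_0(s)(U_s*f_s)(y)=\chi(s)f(y)-\partial_s\Big[\chi(s)\int_y^{y+s}f\Big].$$
Integrating in $s$ proves the identity. The moment statements follow from $\int f'=0$ and $\int yf'(y)\,dy=-\int f$. ∎

*Remark 2:* When $\Delta=0$, the support restriction in Lemma 2 is unnecessary, and Lemma 3 alone forges a small shift of $\int g_0(s)U_s\,ds$. Hence uniform noise with a time-varying width already rules out consistent estimation in the composite regime of [1].

The second theorem shows that the exponent $b$ is exact. Its proof is in Appendix C.

**Theorem 2.** *Consider Scenario Z or S under Assumptions 1 and 2, with fixed $\lambda$ and $q$. For all sufficiently large $T$ and all $\Delta\ge0$, Algorithm 1 with explicit tests has error at most*
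$$\frac C\lambda\left(\frac{\sqrt m\,\log(nT)}{q\sqrt T}+\exp(-b\Delta^2+C\Delta)\right)$$
*with probability at least $1-2/T$, where $C$ depends only on $p$.*

*Remark 3:* Without attacks and with noise $G_{1/4}$, the trajectories for $\bar A=0$ and $\bar A=a$ have Kullback–Leibler divergence $\mathcal O(Ta^2)$, so the error is at least of order $T^{-1/2}$. For $\Delta=\sqrt{s\log T}$, Theorems 1 and 2 therefore give the minimax error
$$T^{-\min\{1/2,\ bs\}+o(1)}.$$
The parametric exponent is reached exactly at $s=2$ for zero-mean noise and at $s=1/2$ for symmetric noise. Both values lie below $s=4$, where the tail bound begins to guarantee perfect separation of clean and attacked residuals.

## V. Gaussian Noise: An Exact Logarithmic Rate

Under Gaussian noise there is no floor. The rate depends on the attack size through the ratio $\Delta^2/\kappa$.

**Theorem 3.** *Consider Scenario G under Assumption 1. Fix $\Delta>0$ and $\varepsilon>0$, and let $\alpha$ be given by (2). The following hold for all sufficiently large $T$.*

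*(a) Under Assumption 2 with fixed $\lambda$ and $q$, Algorithm 1 with explicit tests has error at most $(\log T)^{-\alpha+\varepsilon}$ with probability at least $1-2/T$. If $\phi(x)=x$, the bound improves to $(\log T)^{-\alpha-1/2+\varepsilon}$.*

*(b) Let $n=m=1$ and $\phi(x)=\max\{-1,\min\{x,1\}\}$. Every estimator has error at least $(\log T)^{-\alpha-\varepsilon}$ with probability at least $1/3$ on some instance. For $\phi(x)=x$, the same holds with $(\log T)^{-\alpha-1/2-\varepsilon}$.*

*The instances in (b) have $|\bar A|\le1/2$, satisfy Assumption 2, and have conditionally sub-Gaussian disturbances with norm bounded independently of $T$.*

*Remark 4:* The exponent does not depend on $p$. It tends to $1/2$ as $\Delta\to0$, in agreement with the static rate in [6]. For large attacks, $\alpha=\Delta^2/(4\kappa)+1/4+\mathcal O(\kappa/\Delta^2)$. In particular, any fixed amount of uncertainty in a time-varying variance prevents a polynomial rate for every fixed attack size.

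### A. Analysis of the Estimator

The test is a superposition of sinusoids. After smoothing by $G_v$, its spectrum concentrates near a frequency $\Lambda^{r}$ that increases as $v$ decreases. A shift $d$ produces a response of order $d\Lambda^r$, while an attack produces at most $\Lambda^{-\Delta^2|dr/dv|/2+o(1)}$. Resolving $d=\Lambda^{-\beta}$ thus calls for
$$r+\frac{\Delta^2}{2}\left|\frac{dr}{dv}\right|=\beta. \tag{5}$$
Frequencies far above $\Lambda^{1/2}$ are lost in sampling error. A solution of (5) starting at $r(\bar v)=0$ stays below $1/2$ on $[\underline v,\bar v]$ exactly when $\beta<\alpha$. The next lemma, proved in Appendix D, makes this reasoning precise.

**Lemma 4.** *In Scenario G, for each $\beta\in(1/2,\alpha)$ there is an $(\epsilon,\gamma)$-test family with $\epsilon=\ell^3\Lambda^{-\beta}$ and $\gamma=T^{-o(1)}$.*

*Proof of Theorem 3(a).* The first claim follows from Lemmas 1 and 4 with $\beta$ close to $\alpha$.

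Let $\phi(x)=x$. Given $(\mathcal F_{t-1},k_{t-1})$, the variable $u^\top x_t$ is Gaussian with variance at least $\underline v$. Hence the excitation condition holds with $\lambda=\frac12\sqrt{\underline v\Lambda}$ and $q=T^{-1/8-o(1)}$. Lemma 1 applies with these values and gives the second claim. ∎

### B. Analysis of the Adversary

Fix $\beta>\alpha$ and a small $h=\kappa/(J+2)\le1$, where $J$ is a large integer. Put $\Delta_1=\Delta+h$ and $\Delta_2=\Delta+2h$. For a smooth weight $u$ with compact support in $(0,\infty)$, define
$$N[u]=\int u(v)G_v\,dv,\qquad \mathcal Cu=\sum_{j\ge0}\frac{(-2\Delta_1^2)^j}{(2j)!}\,u^{(j)}.$$
Up to the direction of time, $\mathcal C$ is the series used for heat-equation motion planning in [15].

If the series converges uniformly, integration by parts gives
$$\int\mathcal Cu(v)\,\mathrm e^{-v\xi^2/2}dv=\cos(\Delta_1\xi)\int u(v)\,\mathrm e^{-v\xi^2/2}dv.$$
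Equivalently, $2N[\mathcal Cu]=(\delta_{\Delta_1}+\delta_{-\Delta_1})*N[u]$. Thus a signed mixture of *centered* Gaussians reproduces two *shifted* copies of $N[u]$.

For a finite signed measure $D$ and $j\in\{1,2\}$, let $S_jD$ be the image of $D$ under $y\mapsto y+j\Delta_1\operatorname{sgn}(y)$, taking $\operatorname{sgn}(0)=1$ here. Since $(\delta_{\Delta_1}+\delta_{-\Delta_1})*S_1D=D+S_2D$, we obtain
$$D*N[u]=2\,S_1D*N[\mathcal Cu]-S_2D*N[u]. \tag{6}$$
The right side uses only shifts of magnitude at least $\Delta_1$.

It remains to choose a prior on the variance for which (6) has small cost. Let $v_*=\bar v-4h$ and define the entire functions
$$r(v)=\beta-\beta\exp\Big(-\frac2{\Delta_2^2}\int_0^{v_*-v}\big(1-\mathrm e^{-s^2/h^2}\big)ds\Big),$$
$$\omega(v)=\mathrm e^{\ell r(v)},\qquad g(v)=\exp\Big(-\frac12\int_v^{\bar v}\omega(s)^2ds\Big).$$
On $[\underline v,\bar v]$, the function $r$ is decreasing and smaller than $\beta$. Its only zero there is $v_*$, which has order three. Hence
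$$|r'|\le\frac{2(\beta-r)}{\Delta_2^2}\le C_0,\qquad |r'|\le C|r|^{1/2}, \tag{7}$$
where $C_0$ does not depend on $h$. Since $\beta>\alpha$, all sufficiently small $h$ also satisfy
$$r(\underline v+4h)\ge\beta\big(1-\mathrm e^{-2(\kappa-9h)/\Delta_2^2}\big)>1/2. \tag{8}$$

**Lemma 5.** *Let $\chi(v)=\int\hat\chi(\xi)\mathrm e^{\mathrm i\xi v}d\xi$ be supported in $[\underline v,\bar v]$ and independent of $T$, with $|\hat\chi(\xi)|\le C\exp(-|\xi|^{2/3})$. Then the series $\mathcal C(\chi g)$ converges uniformly, and uniformly on $[\underline v,\bar v]$,*
$$|\mathcal C(\chi g)(v)|\le\Lambda^{\beta-r(v)+o(1)}g(v).$$

The proof is given in Appendix E.

*Proof of Theorem 3(b).* **Step 1: The prior.** Let $\vartheta$ be the law of $\frac h8\sum_{j\ge1}j^{-4/3}Y_j$, where the $Y_j$ are independent and uniform on $[-1,1]$. It is supported in $[-h/2,h/2]$. Its characteristic function is a product of sinc factors, at least $c|\xi|^{3/4}-1$ of which have modulus at most $1/\mathrm e$.

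For $j=0,\dots,J$, let $\chi_j$ be the convolution of $\vartheta$ with the indicator of $[\bar v-(j+\frac32)h,\ \bar v-(j+\frac12)h]$. Then $\chi_j$ satisfies the hypothesis of Lemma 5 and is supported in $I_j=[\bar v-(j+2)h,\ \bar v-jh]$. Moreover, $\sum_j\chi_j=1$ on $I=[\underline v+h,\bar v-h]$.

Give the variance the prior density $\pi=g\sum_j\chi_j/Z$. We have $Z\ge c$, because $\omega\le1$ on $[v_*,\bar v]$.

**Step 2: The forgery.** Put $r_j=h+\max\{0,\max_{I_j}r\}$. Set $h_0=h$ and $h_j=\Lambda^{-2r_j}$ for $1\le j\le J-2$. For $0\le j\le J-2$, define
$$u_j(v)=(\chi_jg)(v+h_j)/Z,\qquad D_j=(\delta_d-\delta_0)*G_{h_j}.$$
Then $D_j(\mathbb R)=0$, $\|D_j\|\le|d|/\sqrt{h_j}$, and
$$(\delta_d-\delta_0)*N[\chi_jg]/Z=D_j*N[u_j].$$
For large $T$, each $u_j$ is supported in $I$, where $\pi=g/Z$. For $v\in I$, set
$$\mu_v=\frac1{\pi(v)}\sum_{j=0}^{J-2}\Big(2\,\mathcal Cu_j(v)\,S_1D_j-u_j(v)\,S_2D_j\Big),$$
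and set $\mu_v=0$ elsewhere. By (6), this forges $(\delta_d-\delta_0)*N[\pi]$ with gap $\Delta_1$, except for the contribution of the blocks $J-1$ and $J$.

Those two blocks lie in $[\underline v,\underline v+3h]$. On this interval, $g\le\exp(-\frac h2\Lambda^{2r(\underline v+4h)})$. By (8), the omitted part has norm $\varepsilon_0\le T^{-2}$ for large $T$.

**Step 3: The cost.** Suppose $v+h_j\in I_j$. For large $T$ we have $h_j\omega^2\le1$ on $[v,v+h_j]$, so $g(v+h_j)\le2g(v)$. By (7), we also have $r_j-r(v+h_j)\le(6C_0+1)h$. Since $\mathcal C$ commutes with translations, Lemma 5 gives
$$\|\mu_v\|\le|d|\,\Lambda^{\beta+(6C_0+1)h+o(1)}. \tag{9}$$
The cost therefore tends to zero uniformly over $|d|\le d_*:=\Lambda^{-\beta-(6C_0+2)h}$.

Writing $D_j$ as an integral of translates of the derivative of $G_{h_j}$ also shows that $\int\mathrm e^{y^2/8}d|D_j|\le C|d|/\sqrt{h_j}$. Hence the right side of (9) bounds $\int\mathrm e^{y^2/16}d|\mu_v|$ as well. The attack laws (4) are thus uniformly sub-Gaussian.

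**Step 4: The trajectories.** For the saturation function, apply Lemma 2 with $a=d_*$. The right side of (3) is at most $1/T$.

For $\phi(x)=x$, take $a=d_*/(C\sqrt\Lambda)$ with $C$ large. Under $P_0$ the states equal the disturbances, so a union bound makes the last term of (3) tend to zero.

In both cases, Assumption 2 holds with $\lambda=1$ and $q=G_{\underline v}(\{|y|\ge1\})$. Choosing $\beta$ close to $\alpha$ and then $h$ small completes the proof. ∎

## VI. Conclusion

We determined how much a guaranteed attack size helps system identification when the noise law varies with time. Under tail and symmetry conditions alone, every estimator has an error floor, and we found its exact exponent in $\Delta$. Under Gaussian noise the floor disappears, and the minimax error is the power of $\log T$ given by (2).

These results concern statistical limits. Algorithm 1 uses $T^{\mathcal O(m)}$ test evaluations, and we do not show that its rates are attainable in time polynomial in $m$. We also leave the factors $\exp(\mathcal O(\Delta))$ and $(\log T)^{o(1)}$ undetermined.

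## Appendix

### A. Proof of Lemma 1

Fix $i$ and choose $a^\circ\in\mathcal G$ within $T^{-2}$ of $\bar a_i$. Fix $a'\in\mathcal G$ with $\|a^\circ-a'\|_2\ge2\epsilon/\lambda$. Let $Z_t$ be the $t$-th summand of $W(a^\circ,a')$, taken to be zero if $|d_t|<\epsilon$. Put $I_t=\mathbb I\{\|\phi(x_t)\|_2\le T\}$ and $J_t=\mathbb I\{|d_t|\ge\epsilon\}$.

The argument of the test is $d_t+\zeta_t+e_t^{(i)}+k_t^{(i)}$, where $\zeta_t=(\bar a_i-a^\circ)^\top\phi(x_t)$. If $I_t=1$, then $|\zeta_t|\le1/T$. Definition 1 and oddness give
$$\mathbb E[I_t(Z_t-\gamma J_t)\mid\mathcal F_t]\ge0,$$
and Assumption 2 gives $\mathbb E[J_t\mid\mathcal F_{t-1}]\ge q$.

By Azuma's inequality, outside an event of probability $2\exp(-cq^2\gamma^2T)$,
$$\sum_tI_t(Z_t-\gamma J_t)>-\frac{\gamma q(T-1)}2,\qquad \sum_tJ_t>\frac{q(T-1)}2.$$
If all $I_t=1$, these inequalities imply $W(a^\circ,a')>0$. A union bound over $i$ and $a'$ shows that $\operatorname{rad}(a^\circ)\le2\epsilon/\lambda$ for all rows with probability at least $1-2/T$.

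Since $W$ is antisymmetric, one of $W(\hat a_i,a^\circ)$ and $W(a^\circ,\hat a_i)$ is nonpositive. Therefore
$$\|\hat a_i-a^\circ\|_2\le\max\{\operatorname{rad}(\hat a_i),\operatorname{rad}(a^\circ)\}\le2\epsilon/\lambda.\qquad∎$$

### B. Proof of Theorem 1

Put $\Delta_1=\Delta+1$ and $M=\Delta+4$. Let $R=M/2+2$ in Scenario Z and $R=M+2$ in Scenario S. Set $\eta=\frac12\mathrm e^{-(R+1)^2}$ and $B=\frac12(\delta_{1/4}+\delta_{-1/4})$.

**Step 1: The prior.** Draw $s\sim g_0$. With probability $1/2$, use the *plain* law $U_s$. Otherwise, draw $y$ uniformly from $[-R,R]$ and use the *spiked* law $U_s*P_y$, where
$$P_y=\begin{cases}(1-\eta)B+\eta\delta_y-2\eta y(\delta_{1/4}-\delta_{-1/4})&\text{in Scenario Z},\\[2pt] (1-\eta)B+\frac\eta2(\delta_y+\delta_{-y})&\text{in Scenario S}.\end{cases}$$
Since $4\eta R\le1-\eta$, each $P_y$ is a probability measure. It has mean zero, and it is symmetric in Scenario S.

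Every resulting noise law has density at most $2$ and satisfies $\mathbb E[\exp(e^2)]\le\mathrm e^{9/16}+1/2<\mathrm e$. The average $\bar\nu$ is the convolution of a probability measure with the fixed smooth density $\int g_0(s)U_s\,ds$. Its derivatives are therefore bounded by absolute constants.

**Step 2: Two elementary forgeries.**

(i) Let $f$ be smooth, have zero integral, and be supported in $\{M-2\le|y|\le4M\}$. Use $\mu=2f_s$ on the plain laws and $\mu=0$ on the spiked laws. By Lemma 3, this forges $f$ with gap $\Delta_1$ and cost at most $CM\|f\|_{C^1}$.

(ii) Let $u$ be smooth, be supported in $[-R+1,R-1]$, and have zero integral and first moment. In Scenario S, also let $u$ be even. For $k_0\in\{0,M,-M\}$, use
$$\mu=\frac{4R}\eta\,u_s(y)\,(\delta_{k_0}-\delta_{M+R})$$
on the spiked law indexed by $(s,y)$. The terms of $P_y$ supported at $\pm1/4$ integrate to zero against $u_s(y)$, since their coefficients are affine in $y$. By Lemma 3, the result is $u*(\delta_{k_0}-\delta_{M+R})$. Adding the forgery of $u*\delta_{M+R}$ from (i), we forge $u*\delta_{k_0}$ at cost at most $CM\|u\|_{C^1}/\eta$.

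**Step 3: Forging a shift.** Let $|d|\le1$ and $f=\delta_d*\bar\nu-\bar\nu$. Then $f$ has zero integral and first moment $d$, and $\|f\|_{C^1}\le C|d|$.

Let $\vartheta$ be a translate of a fixed smooth probability density, supported in $[M,M+1]$. Since $f+d\vartheta'$ has zero integral and first moment,
$$f=-d\vartheta'+\Psi'',$$
where $\Psi$ is supported in $[-2M,2M]$ and $\|\Psi\|_{C^3}\le CM^2|d|$. The term $-d\vartheta'$ is forged by (i).

Write $\Psi''=\sum_j(\varphi_j\Psi)''$ for a partition of unity $(\varphi_j)$. Each piece has zero integral and first moment. The covers below overlap in intervals of length at least two, so the $\varphi_j$ can be chosen with absolutely bounded $C^3$ norms.

- *Scenario Z.* Use the cover $\{|y|>M-2\}$ and $\{|y-k_0|<R-1\}$ for $k_0\in\{0,\pm M\}$. The first piece is forged by (i) and the others by (ii).
- *Scenario S.* Use the cover $\{|y|>M-2\}$, $(-1,M)$ and $(-M,1)$. The first piece is forged by (i). For the piece $f_1$ supported in $(-1,M)$, apply (ii) with $k_0=M$ and $u(y)=f_1(M+y)+f_1(M-y)$. This forges $f_1+f_1(2M-\cdot)$, and (i) removes the second term. The third piece is handled by reflection.

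Thus $f$ has a forgery of cost at most $CM^3|d|/\eta$, supported in $[-5M,5M]$ and depending measurably on $d$.

**Step 4: The trajectories.** Apply Lemma 2 with $\varepsilon_0=0$, $d_*=cp\eta/M^3$ and $a=d_*/(8M)$. All disturbances are bounded by $8M$, so $|x_t|\le8M$ under $P_0$. By (3), $P_0=P_1$ for every $T$. Since $a/2\ge cp\exp(-b\Delta^2-C\Delta)$, the first claim follows.

For the second claim, let $p_T$ be the probability of an error of at least $a/2$, given the hypothesis and the whole sequence $(\theta_t)$. The construction does not depend on $T$, and $\mathbb E[p_T]\ge1/2$ for all $T$. The reverse Fatou lemma gives $\mathbb E[\limsup_Tp_T]\ge1/2$. Hence some fixed instance has $\limsup_Tp_T\ge1/2$. ∎

### C. Proof of Theorem 2

Markov's inequality gives $\mathbb P(|e|\ge z)\le\mathrm e^{1-z^2}$. Choose $d_0\ge2$ with $2\mathrm e^{1-(d_0-1)^2}\le(1-2p)/2$. For $d\ge d_0$, the test $\psi_d=\operatorname{sgn}$ has expectation at least $(1-2p)/2$.

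For $d<d_0$, use $\psi_d=\psi/\tau$. Here $\psi$ is odd, equals $y$ on $[0,\tau]$, decreases linearly to zero on $[\tau,\tau+1]$, and vanishes afterwards. Let $F(z)=\mathbb E[\psi(z+e)]$. There is $\tau_0=\tau_0(p)\ge d_0+2$ such that, for $\tau\ge\tau_0$ and almost every $z\in[0,d_0+1]$,
$$F'(z)\ge1-(\tau+1)\,\mathbb P(|e|\ge\tau-d_0-1)\ge\tfrac12.$$
In Scenario S, $F(0)=0$. In Scenario Z,
$$|F(0)|=|\mathbb E[\psi(e)-e]|\le\mathbb E\big[|e|\,\mathbb I\{|e|>\tau\}\big]\le\tau\mathrm e^{1-\tau^2}.$$
Suppose $\Delta\ge\tau+d_0+2$. For $|k|\ge\Delta$ and $z\in[0,d_0+1]$,
$$|F(z+k)|\le\tau\exp\big(1-(\Delta-\tau-d_0-2)^2\big).$$
Let $\beta_0$ be the sum of this bound and the bound on $|F(0)|$. For $2/T\le d<d_0$, we obtain
$$\mathbb E[\psi(d+\zeta+w)]\ge d/8-\beta_0.$$
Hence every $\epsilon\ge\max\{16\beta_0,2/T\}$ gives a test family with $\gamma=\min\{\epsilon/(16\tau),(1-2p)/2\}$.

If $\Delta\le2(\tau_0+d_0+2)$, take $\epsilon=d_0$ and use only the sign tests. The claimed bound then holds for large $C$.

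Otherwise, we may replace $\Delta$ by $\min\{\Delta,2\sqrt{\log T}\}$, since this only weakens Assumption 1. Take $\tau=\tau_0$ in Scenario S and $\tau=\Delta/2$ in Scenario Z. Then $\beta_0\le C\exp(-b\Delta^2+C\Delta)$, which is below $T^{-1/2}$ for large $T$ if the replacement was active. Lemma 1 with
$$\epsilon=16\beta_0+\frac{C\tau}{q}\sqrt{\frac{m\log(nT)}T}$$
completes the proof. ∎

### D. Proof of Lemma 4

Since $\beta<\alpha$, we have $\frac{\Delta^2}2\log\frac\beta{\beta-1/2}>\kappa$. We can therefore choose $0<r_0<r_1<1/2$ and a constant $V_0$ such that
$$V(r)=V_0+\frac{\Delta^2}2\log(\beta-r)$$
satisfies $V(r_0)>\bar v$ and $V(r_1)<\underline v$. Put $\omega_0=\Lambda^{r_0}$ and $\omega_1=\Lambda^{r_1}$. Note that $\omega_1^2=o(\log T)$.

**Case 1: $d>1/(2\omega_1)$.** Use $\psi_d(y)=\sin(\omega y)$ with $\omega=\pi/(2d)\le\pi\omega_1$. For noise variance $v$,
$$\mathbb E[\psi_d(d+\zeta+w)]=\mathrm e^{-v\omega^2/2}\,\mathbb E[\cos(\omega\zeta+\omega k)]\ge\mathrm e^{-\bar v\pi^2\omega_1^2/2}(1-2p-o(1)).$$
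The right side is $T^{-o(1)}$.

**Case 2: $\epsilon\le d\le1/(2\omega_1)$.** Define
$$\Phi(\omega)=\int_{\omega_0}^\omega\xi\,V\!\Big(\frac{\log\xi}\ell\Big)d\xi,\qquad \psi(y)=\int_{\omega_0}^{\omega_1}\mathrm e^{\Phi(\omega)}\sin(\omega y)\,d\omega.$$
The function $\Phi$ is analytic on $\{\operatorname{Re}\omega>0,\ 1<|\omega|<\Lambda^{1/2}\}$. For $v\in[\underline v,\bar v]$, put $\Phi_v(\omega)=\Phi(\omega)-v\omega^2/2$. Then
$$F_v(z):=(\psi*G_v)(z)=\operatorname{Im}\int_{\omega_0}^{\omega_1}\mathrm e^{\Phi_v(\omega)+\mathrm i\omega z}\,d\omega.$$
All estimates below are uniform in $v$.

Let $V(r_v)=v$ and $\omega_v=\Lambda^{r_v}$. The number $r_v$ stays in a compact subset of $(r_0,r_1)$. On $[\omega_0,\omega_1]$, the function $\Phi_v$ increases up to $\omega_v$ and then decreases. Put $P=\mathrm e^{\Phi_v(\omega_v)}$ and
$$c_v=-\Phi_v''(\omega_v)=\frac{\Delta^2}{2\ell(\beta-r_v)}.$$
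On the complex disc $|\omega-\omega_v|\le2\ell^2$ we have $\Phi_v'''=\mathcal O(1/\omega_0)$. Hence, on this disc,
$$\Phi_v(\omega)=\log P-\tfrac12c_v(\omega-\omega_v)^2+o(1). \tag{10}$$

*Response to an attack.* Let $z\ge\Delta-1/\ell$. By (10) and unimodality, the frequencies outside $[\omega_v-\ell^2,\omega_v+\ell^2]$ contribute at most $P\mathrm e^{-c\ell^3}$ to $F_v(z)$.

Move this interval upward by $y_v=\Delta/c_v=\mathcal O(\ell)$. The vertical sides of the contour also contribute at most $P\mathrm e^{-c\ell^3}$. On the top side, the integrand has modulus at most
$$CP\exp\big(\tfrac12c_vy_v^2-y_vz\big)\le CP\exp\big(-\Delta^2/(2c_v)\big)=CP\omega_v\Lambda^{-\beta}.$$
Since $F_v$ is odd,
$$|F_v(z)|\le C\ell^2P\omega_v\Lambda^{-\beta}\qquad\text{for }|z|\ge\Delta-1/\ell. \tag{11}$$

*Response to a shift.* For $0\le z\le1/\omega_1$, we have $\sin(\omega z)\ge\omega z/2$ throughout $[\omega_0,\omega_1]$. Keeping only $[\omega_v,\omega_v+1]$ and using (10) gives $F_v(z)\ge P\omega_vz/4$.

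Now take $z=d+\zeta\in[d/2,1/\omega_1]$. Combining the last bound with (11), for large $T$,
$$\mathbb E[\psi(d+\zeta+w)]\ge P\omega_v\big(d/16-C\ell^2\Lambda^{-\beta}\big)\ge P\omega_v\epsilon/20.$$
Finally, $\|\psi\|_\infty\le P\omega_1\mathrm e^{\bar v\omega_1^2/2}$. The test $\psi_d=\psi/\|\psi\|_\infty$ therefore has expectation at least $T^{-o(1)}$. ∎

### E. Proof of Lemma 5

For fixed $T$, Cauchy's estimate on circles of radius $(1+|\xi|)^{-1/2}$, together with $j!/(2j)!\le1/j!$, gives
$$\sum_j\frac{(2\Delta_1^2)^j}{(2j)!}\sup_{[\underline v,\bar v]}\big|(\mathrm e^{\mathrm i\xi\,\cdot}g)^{(j)}\big|\le K_T\,\mathrm e^{C\sqrt{|\xi|}}$$
with $K_T<\infty$. This is integrable against $|\hat\chi|$. Hence the series converges uniformly, and
$$\mathcal C(\chi g)=\int\hat\chi(\xi)\,\mathcal C(\mathrm e^{\mathrm i\xi\,\cdot}g)\,d\xi. \tag{12}$$

Fix $v\in[\underline v,\bar v]$. Write $\omega=\omega(v)$, $\Omega=\max\{\omega,\ell^{3/4}\}$ and $\rho=\Delta_2/\Omega$. Factor
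$$g(v+\zeta)=g(v)\,\mathrm e^{\omega^2\zeta/2}H(\zeta).$$

**Step 1: Bounding $H$.** For complex $|\zeta|\le\rho$, Taylor's formula and the second bound in (7) give
$$\log|\omega(v+\zeta)|\le\log\omega+C\rho\sqrt{\ell|\log\omega|}+C\ell\rho^2.$$
The right side is at most $\log\Omega+o(1)$. Indeed, $\ell\rho^2=o(1)$. If $\omega\ge1$, the middle term is at most $C\sqrt{\ell\log\Omega}/\Omega=o(1)$. If $\omega<1$, the first two terms sum to at most $C\ell\rho^2$.

The function $\log H$ and its first derivative vanish at zero, and $(\log H)''(\zeta)=\ell\,r'(v+\zeta)\,\omega(v+\zeta)^2$. The first bound in (7) now gives
$$\max_{|\zeta|\le\rho}|H(\zeta)|\le\exp\Big(\frac{\Delta_2^2}2\,\ell\,\big(|r'(v)|+o(1)\big)\Big)\le\Lambda^{\beta-r(v)+o(1)}. \tag{13}$$

**Step 2: Bounding the symbol.** For complex $w$,
$$|w^2-\Omega^2|^2=(|w|^2-\Omega^2)^2+4\Omega^2(\operatorname{Im}w)^2.$$
Thus $|\operatorname{Im}\sqrt{\Omega^2+2z}|\le|z|/\Omega$ for every $z\in\mathbb C$.

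Also, $2(\operatorname{Im}\sqrt w)^2=|w|-\operatorname{Re}w$ is subadditive, so $|\operatorname{Im}\sqrt{w+w'}|\le|\operatorname{Im}\sqrt w|+|w'|^{1/2}$. Taking $w=\Omega^2+2z$ and $w'=\omega^2-\Omega^2+2\mathrm i\xi$ yields
$$\Big|\cos\Big(\Delta_1\sqrt{\omega^2+2\mathrm i\xi+2z}\Big)\Big|\le B_\xi\,\mathrm e^{\Delta_1|z|/\Omega},\qquad B_\xi=\mathrm e^{\Delta_1(\ell^{3/4}+\sqrt{2|\xi|})}.$$
Expand this entire function of $z$ as $\sum_js_j(\xi)z^j$. Cauchy's estimate on $|z|=j\Omega/\Delta_1$ and Stirling's bound give
$$j!\,|s_j(\xi)|\le3(j+1)B_\xi(\Delta_1/\Omega)^j. \tag{14}$$

**Step 3: Combining the bounds.** The operator $\mathcal C$ has symbol $\cos(\Delta_1\sqrt{2z})$. Leibniz's rule, with absolutely convergent sums, gives
$$\mathcal C(\mathrm e^{\mathrm i\xi\,\cdot}g)(v)=\mathrm e^{\mathrm i\xi v}g(v)\sum_js_j(\xi)H^{(j)}(0).$$
We have $|H^{(j)}(0)|\le j!\,\rho^{-j}\max_{|\zeta|\le\rho}|H|$. By (13) and (14), the last display has modulus at most
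$$3B_\xi\,g(v)\,\Lambda^{\beta-r(v)+o(1)}\sum_j(j+1)(\Delta_1/\Delta_2)^j.$$
The sum is finite because $\Delta_1<\Delta_2$. Moreover, $\int|\hat\chi(\xi)|B_\xi\,d\xi\le C\mathrm e^{\Delta_1\ell^{3/4}}=\Lambda^{o(1)}$. Substitution into (12) proves the lemma. ∎
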